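# Inference from Adaptive Experiments: The Price of Adaptivity Is the Fourth Root of the Number of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** An adaptive experiment pulls each of $K$ arms a data-dependent number of times, and an analyst wants a confidence interval for a linear combination of the arm means. Under a fixed design, the interval is a constant multiple of the standard error. Known intervals that are valid for every sampling policy can be $\sqrt K$ times wider, and sample means really do have errors this large. Whether a different estimator can avoid the loss has remained open. **Methodology/results:** We show that the optimal inflation factor is of order $(K\ell)^{1/4}$, where $\ell\approx\log(\log T/\delta)$ for horizon $T$ and confidence $1-\delta$. The bounds match up to universal constants when $K\gtrsim\ell$ and $T\ge K^4$. The lower bound holds for a single deterministic policy that is known to the analyst. More finely, the optimal width is a logarithmically weighted sum of the $\sqrt{K\ell}$ largest per-arm standard errors, plus the fixed-design width. For regression with $d+r$ available covariates in dimension $d$, where $1\le r\lesssim d$, the worst-case factor is $(dr)^{1/4}$ up to logarithms. **Managerial implications:** Logs from adaptive experiments support narrower intervals, in order of magnitude, than current guarantees give, even without propensities or forced exploration. Recording the sampling algorithm does not by itself remove the remaining cost.

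## 1. Introduction

Experiments with many treatments are often run adaptively. Weak treatments are dropped, promising ones receive more traffic, and the stopping time depends on the results. The logs are later used to estimate a quantity $\psi=\sum_i v_i\theta_i$, where $\theta_i$ is the mean reward of arm $i$. If the counts $N_i$ had been fixed in advance, sample means would estimate $\psi$ with standard error $\sigma=(\sum_i v_i^2/N_i)^{1/2}$.

Adaptivity breaks this guarantee. Suppose that all rewards are standard Gaussian and all $v_i=1$. Pull each arm once, and pull it again if its first reward was negative. Each sample mean has bias $1/(2\sqrt{2\pi})$, so the error is of order $K$ although $\sigma\le\sqrt K$ (see Lattimore and Szepesvári 2020, Chapter 20). Confidence ellipsoids allow for this by widening the interval by a factor of $\sqrt K$.

This paper determines how much widening is needed when the analyst may use any estimator. The answer is the geometric mean of the single-arm factor $\sqrt\ell$ and the factor $\sqrt K$.

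### 1.1. Problem Context: Evaluating Policies from Adaptive Logs

In a personalized intervention, an arm is a pair consisting of a population segment and a treatment. The value of a treatment rule is a linear combination of arm means, with weights given by the segment sizes and the rule. The number of arms grows with the number of segments, so the dependence on $K$ determines how finely a rule can be evaluated. The logging policy may be deterministic, may have changed during the study, or may not have been recorded. We therefore seek guarantees that hold for every policy.

### 1.2. Contribution

1. We give an estimator whose error is $O((K\ell)^{1/4}+\sqrt\ell)$ standard errors, simultaneously for all count vectors. Its full guarantee depends on the realized counts through a sorted norm (Theorem 1).
2. We show that this norm is optimal for the sum of the means on every profile of counts, up to a constant when $\delta\le1/\log T$ (Theorem 2).
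3. We construct one deterministic policy under which every estimator needs $\Omega((K\ell)^{1/4})$ standard errors, including estimators designed for that policy (Theorem 3).
4. We extend the analysis to finite covariate sets, where the factor moves from $d^{1/4}$ to $\sqrt d$ as linear dependencies are added (Theorem 4).

## 2. Literature review

Four lines of research bear on our results.

### 2.1. Confidence sets for bandits

The closest work is Kaufmann and Koolen (2021), who obtain intervals for linear functions of the means by projecting a box or an ellipsoid. The box combines per-arm bounds such as those of Jamieson et al. (2014), and its width is $\sum_i|v_i|/\sqrt{N_i}$ up to logarithms. The ellipsoid has width $\sqrt K\sigma$ up to logarithms, as in Abbasi-Yadkori et al. (2011). Our width is at most a constant times either one, and can be smaller than both by a factor of order $\sqrt K$, up to logarithms.

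### 2.2. Inference after adaptive sampling

Nie et al. (2018) and Shin et al. (2019) study the bias of sample means. Deshpande et al. (2018), Hadad et al. (2021), and Khamaru et al. (2021) restore asymptotic normality by debiasing or reweighting, under conditions on the exploration or the propensities. Our guarantees are for finite samples and impose no such conditions.

### 2.3. Adaptive regression and network designs

Khamaru et al. (2021), Lattimore (2023), and Lin et al. (2023) prove lower bounds for adaptive linear regression. This work shows that a factor $\sqrt d$ can be necessary when the sampler chooses general covariate vectors. Theorem 1 shows that this conclusion does not extend to bandit designs. Jochmans and Weidner (2019) analyze regression on fixed networks. Yang and Ma (2026) give entrywise bounds for pairwise comparisons that tolerate outcome-dependent additions, in terms of algebraic connectivity. Section 6 instead measures error against the standard error of the target itself.

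### 2.4. Sparse functionals and feedback coding

Our proofs adapt several known tools. Telescoping over dyadic levels is familiar from multilevel Monte Carlo (Giles 2008). Our thresholds follow those used by Collier et al. (2017) to estimate the sum of a sparse vector, and sorted $\ell_1$ norms appear in Bogdan et al. (2015). Theorem 2 uses the second-moment method of sparse detection (Baraud 2002). The policy in Theorem 3 runs the threshold decoder for variable-length codes of Polyanskiy et al. (2011). Accumulating errors across scales to obtain an iterated logarithm goes back to Farrell (1964).

## 3. Sampling model

### 3.1. Model definition

There are $K$ arms and a horizon $T\ge\max\{K,3\}$. Throughout, $0<\delta\le1/20$, logarithms are natural unless marked, and $c,C,C_0$ are positive universal constants. We write
$$\ell=\lceil\log(\log T/\delta)\rceil .$$

**Assumption 1 (Rewards).** The variables $Y_{it}$, for $i\le K$ and $t\ge1$, are independent. For each $i$ they are identically distributed with mean $\theta_i$, and $\mathbf E e^{\lambda(Y_{it}-\theta_i)}\le e^{\lambda^2/2}$ for all real $\lambda$. The $t$-th pull of arm $i$ reveals $Y_{it}$.

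A *policy* uses the past observations, and possibly independent randomness, to select the next arm or to stop. It makes at most $T$ pulls, of which $N_i$ go to arm $i$. A *Gaussian instance* has $Y_{it}\sim N(\theta_i,1)$.

The target is $\psi=v^\top\theta$ for a known vector $v$. Arms with $v_i=0$ can be ignored, so we take all $v_i\ne0$. Put
$$w_i=|v_i|/\sqrt{N_i},\qquad \sigma=\|w\|_2 .$$
If some $N_i=0$, then $\sigma=\infty$ and no accuracy is required.

**Definition 1 (Price of adaptivity).** $\kappa^*(K,T,\delta)$ is the infimum of the numbers $\kappa$ with the following property. For every $v$ there is an estimator $\hat\psi$ such that $\mathbf P(|\hat\psi-\psi|>\kappa\sigma)\le\delta$ for every policy and every instance satisfying Assumption 1.

**Definition 2 (Width).** For an integer $m\ge1$, let $q_m=\lceil\sqrt{K\min\{K,m\}}\rceil$. For $w\in\mathbb R^K$ with ordered absolute entries $w_{(1)}\ge\dots\ge w_{(K)}$, let
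$$W_m(w)=\sqrt m\,\|w\|_2+\sum_{i=1}^{q_m}\sqrt{\log(eq_m/i)}\;w_{(i)} .$$

The function $W_m$ is a permutation-invariant norm that is nondecreasing in each $|w_i|$. Its first term is the usual fixed-design width.

## 4. Estimation

### 4.1. Estimator

Rescale so that $\|v\|_\infty=1$. We organize each arm's data into levels, where level $j$ corresponds to accuracy $\tau_j=2^{-j/2}$. For $j\ge0$, define
$$\bar v_i=\max\{|v_i|,T^{-2}\},\qquad j_i=\lfloor\log_2\bar v_i^{-2}\rfloor,\qquad n_{ij}=2^{(j-j_i)_+},$$
$$M_{ij}=\frac{v_i}{n_{ij}}\sum_{t=1}^{n_{ij}}Y_{it},\qquad \Delta_{ij}=M_{ij}-M_{i,j+1}.$$
The last level completed by arm $i$ is $J_i=j_i+\lfloor\log_2N_i\rfloor$. The analyst observes $M_{ij}$ for $j\le J_i$ and the contrast $\Delta_{ij}$ for $j<J_i$. Let $\operatorname{soft}(x;t)=\operatorname{sign}(x)(|x|-t)_+$.

**Algorithm 1 (Multilevel estimator with thresholded contrasts).**

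1. Set $k=\min\{K,\ell\}$ and $q=q_\ell$.
2. Sort the last levels as $J_{(1)}\le\dots\le J_{(K)}$. Set $a=J_{(k)}$ and $b=J_{(q)}$.
3. For $a\le j<b$, set $s_j=|\{i:J_i\le j\}|$ and $g_j=\lceil\log(q/s_j)\rceil$.
4. Return
$$\hat\psi=\sum_{i=1}^K M_{i,\min\{J_i,b\}}+\sum_{j=a}^{b-1}\ \sum_{i:J_i>j}\operatorname{soft}\big(\Delta_{ij};\,2\sqrt{g_j}\,\tau_j\big).$$

### 4.2. Estimation strategy

The first sum discards all data beyond level $b$. If every arm had reached that level, the errors would be independent and would total about $\tau_b\sqrt{K\ell}$. Fewer than $q$ arms fall short, and only their errors can be aligned by the policy. The choice $q\approx\sqrt{K\ell}$ balances these two effects.

The policy could still stop the arms with the most extreme noise, which would cost a logarithmic factor. The second sum removes that factor. Each contrast is symmetric, so the thresholded contrasts at one level nearly cancel when summed over all arms. The observed contrasts therefore reveal the total contribution of the large unobserved ones.

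### 4.3. Estimation result

**Theorem 1 (Upper bound).** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$|\hat\psi-\psi|\le 276\,W_\ell(w)\le 276\big(\sqrt\ell+2(K\ell)^{1/4}\big)\sigma$$
*simultaneously for all count vectors $N\in\{1,\dots,T\}^K$.*

The proof is in Appendix A. The event depends only on the array $(Y_{it})$, so the bound covers every policy and every stopping time. Table 1 compares widths for the average of the arm means.

**Table 1.** Orders of magnitude for $v_i=1/K$, omitting logarithms and a common factor $n^{-1/2}$.

| Counts | Standard error | Box or ellipsoid | Theorem 1 |
|---|---|---|---|
| All between $n$ and $2n$ | $K^{-1/2}$ | $1$ | $K^{-1/2}$ |
| $\sqrt K$ arms at $n$, the rest at $n\sqrt K$ | $K^{-3/4}$ | $K^{-1/4}$ | $K^{-1/2}$ |

## 5. Lower bounds

In this section $v=\mathbf 1$, and estimators may be randomized.

### 5.1. Every count profile

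**Theorem 2 (Optimality of the width).** *Fix integers $1\le n_1\le\dots\le n_K$ with sum at most $T$. Let $w_i=n_i^{-1/2}$ and $L=\lceil\log(1/\delta)\rceil$. Suppose that $\mathbf P(|\hat\psi-\psi|>\rho)\le\delta$ for every Gaussian instance and every policy whose counts are almost surely a permutation of $(n_1,\dots,n_K)$. Then $\rho\ge c\,W_L(w)$.*

When $\delta\le1/\log T$ we have $\ell\le2L$, and hence $W_\ell\le CW_L$. Theorems 1 and 2 then agree on every profile. The proof (Appendix B.1) compares two explanations of the same log. In one, the policy stopped some arms because their noise was high. In the other, the design was fixed and those arms have high means.

### 5.2. A known deterministic policy

The preceding argument uses the analyst's uncertainty about the policy. The next result shows that the worst-case price persists without that uncertainty.

**Theorem 3 (Known policy).** *Let $K\ge C_0\ell$ and $T\ge K^4$. There is a deterministic policy, making exactly $T$ pulls, with the following property. If an estimator satisfies $\mathbf P(|\hat\psi-\psi|>\kappa\sigma)\le\delta$ under this policy for every Gaussian instance with $\theta\in[0,1]^K$, then $\kappa\ge c(K\ell)^{1/4}$.*

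The policy cycles through the arms and monitors likelihood ratios for a long list of sparse alternatives. When one ratio crosses a threshold, it drops the support of that alternative. This freezes the ratio just above the threshold, while further sampling of the other arms reduces $\sigma$. The list is long enough that false alarms under $\theta=0$ have probability above $\delta$. Appendix B.2 gives the proof.

**Corollary 1 (Main result).** *If $K\ge C_0\ell$ and $T\ge K^4$, then*
$$c\,(K\ell)^{1/4}\le\kappa^*(K,T,\delta)\le C\,(K\ell)^{1/4}.$$
*The same bounds hold if the estimator may depend on the policy.*

## 6. Finite covariate sets and networks

Suppose now that $\theta_i=x_i^\top\beta$, where the known vectors $x_1,\dots,x_K$ span $\mathbb R^d$ and $K=d+r$. The target is $\psi=u^\top\beta$ for some $u\ne0$. By the Gauss–Markov theorem, the fixed-design variance of least squares is
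$$\sigma^2=\min\Big\{\sum_{i:N_i>0}v_i^2/N_i\ :\ \sum_iv_ix_i=u,\ \ v_i=0\text{ whenever }N_i=0\Big\}.$$
In a *network design*, $\beta$ assigns values to the nodes of a connected graph, with one node fixed at zero. Each arm measures the difference across an edge, and $r$ is the number of independent cycles.

**Theorem 4 (Linear dependencies).**

*(a) Let $\ell_r=\ell+\lceil r\log(3T(K+1))\rceil$. Under Assumption 1, some estimator satisfies $|\hat\psi-\psi|\le C\big((K\ell_r)^{1/4}+\sqrt{\ell_r}\big)\sigma$ with probability at least $1-\delta$ for every policy.*

*(b) For every integer $B\ge1$ and odd $n\ge1$, there is a network with $d=B(n+2)$ and $r=2B$, together with a node value $\psi$, such that the following holds when $T\ge d^2$. If $\mathbf P(|\hat\psi-\psi|>\kappa\sigma)\le\delta$ for all policies and Gaussian instances, then $\kappa\ge c(dr)^{1/4}$.*

Part (a) applies Theorem 1 to a net of representations of $u$. Part (b) uses a chain of blocks in which the policy chooses the direction of travel after seeing the noise. Both are proved in Appendix C.

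## 7. Managerial implications and limitations

1. *Balanced allocations make adaptivity inexpensive.* If the $w_i$ are within a constant factor of one another, then $W_\ell(w)=O(\sqrt\ell\,\sigma)$. This holds however the counts were reached, and it can be checked from the log.
2. *A small group of dropped arms is the costly case.* The worst-case factor arises when about $\sqrt{K\ell}$ arms account for most of the variance. By Theorem 3, full documentation of the dropping rule need not help.

### 7.1. Limitations and extensions

The constants are not optimized, and we make no claim about performance at moderate $K$. The symmetry of the contrasts requires rewards that are identically distributed within an arm. Theorems 2 and 4(b) concern estimators that do not know the policy. Theorem 4 leaves a logarithmic gap, and its estimator searches a net whose size is exponential in $r$.

## 8. Conclusion

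For linear functions of bandit means, the optimal price of adaptivity is of order $(K\ell)^{1/4}$. A multilevel estimator attains it without any information about the sampling policy, and a single known policy can force it. The factor $\sqrt d$ from general adaptive regression returns, in the worst case, once the covariates have of order $d$ linear dependencies.

## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *NeurIPS*.

Baraud Y (2002) Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8(5).

Bogdan M, van den Berg E, Sabatti C, Su W, Candès EJ (2015) SLOPE: Adaptive variable selection via convex optimization. *Ann. Appl. Stat.* 9(3).

Collier O, Comminges L, Tsybakov AB (2017) Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45(3).

Deshpande Y, Mackey L, Syrgkanis V, Taddy M (2018) Accurate inference for adaptive linear models. *ICML*.

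Farrell RH (1964) Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35(1).

Giles MB (2008) Multilevel Monte Carlo path simulation. *Oper. Res.* 56(3).

Hadad V, Hirshberg DA, Zhan R, Wager S, Athey S (2021) Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118(15).

Jamieson K, Malloy M, Nowak R, Bubeck S (2014) lil' UCB: An optimal exploration algorithm for multi-armed bandits. *COLT*.

Jochmans K, Weidner M (2019) Fixed-effect regressions on network data. *Econometrica* 87(5).

Kaufmann E, Koolen WM (2021) Mixture martingales revisited with applications to sequential tests and confidence intervals. *JMLR* 22.

Khamaru K, Deshpande Y, Lattimore T, Mackey L, Wainwright MJ (2021) Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lattimore T (2023) A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

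Lattimore T, Szepesvári C (2020) *Bandit Algorithms*. Cambridge University Press.

Lin L, Ying M, Ghosh S, Khamaru K, Zhang CH (2023) Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532.

Nie X, Tian X, Taylor J, Zou J (2018) Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.

Polyanskiy Y, Poor HV, Verdú S (2011) Feedback in the non-asymptotic regime. *IEEE Trans. Inform. Theory* 57(8).

Shin J, Ramdas A, Rinaldo A (2019) Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*.

Yang Y, Ma C (2026) Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.

## Appendix A. Supporting proofs for estimation (Section 4)

Let $\bar J=\lfloor5\log_2T\rfloor$, so that $0\le J_i\le\bar J$. Put $E_{ij}=M_{ij}-v_i\theta_i$. This variable is subgaussian with variance proxy $v_i^2/n_{ij}\le\tau_j^2$.

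The contrast $\Delta_{ij}$ is zero for $j<j_i$. Otherwise, with $n=n_{ij}$,
$$\Delta_{ij}=\frac{v_i}{2n}\sum_{t=1}^n(Y_{it}-Y_{i,n+t}).$$
It is therefore symmetric and subgaussian with variance proxy at most $\tau_j^2$.

Let $z=\sqrt{2\log(K/k)}$. For each integer $h$, define
$$U_{ih}=\max_{0\le j\le\bar J}\Big(|E_{ij}|/\tau_j-z-\sqrt{2|j-h|}\Big)_+ .$$

**Lemma 1 (Concentration).** *With probability at least $1-\delta$, the following hold for all integers $0\le j\le\bar J$, $1\le g\le\lceil\log K\rceil$, and $|h|\le\bar J$:*

*(a)* $\ |\sum_iE_{ij}|\le3\tau_j\sqrt{K\ell}$;

*(b)* $\ |\sum_i\operatorname{soft}(\Delta_{ij};2\sqrt g\,\tau_j)|\le8\tau_j\big(e^{-g}\sqrt{K\ell}+\ell\big)$;

*(c)* $\ \sum_iU_{ih}^2\le36\ell$.

*Proof.* There are at most $43\log^2T$ inequalities. We show that each fails with probability at most $2e^{-4\ell}\le2\delta^4/\log^4T$, which suffices because $\delta\le1/20$. In each sum the terms are independent. Part (a) is the subgaussian tail bound.

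For (b), let $R_i=\operatorname{soft}(\Delta_{ij}/\tau_j;2\sqrt g)$. It is symmetric, and $\mathbf P(|R_i|>t)\le2e^{-2g}e^{-t^2/2}$. For $0<\lambda\le1$,
$$\mathbf Ee^{\lambda R_i}=1+\int_0^\infty\lambda\sinh(\lambda t)\,\mathbf P(|R_i|>t)\,dt\le1+2e^{-2g}\lambda^2e^{\lambda^2/2}\le\exp(4\lambda^2e^{-2g}).$$
Here we used $\int_0^\infty\sinh(\lambda t)e^{-t^2/2}dt=e^{\lambda^2/2}\int_0^\lambda e^{-t^2/2}dt$. Put $V=4Ke^{-2g}$ and $x=4\ell$. Chernoff's bound with $\lambda=\min\{1,\sqrt{x/V}\}$ gives $|\sum_iR_i|\le2\sqrt{Vx}+2x$ except with probability $2e^{-x}$. This is (b).

For (c), a union bound over $j$ gives
$$\mathbf P(U_{ih}>t)\le\sum_j2e^{-z^2/2-|j-h|-t^2/2}\le5(k/K)e^{-t^2/2}.$$
Integrating yields $\mathbf Ee^{U_{ih}^2/4}\le1+5k/K$. By Markov's inequality, $\sum_iU_{ih}^2\le4(5k+4\ell)\le36\ell$ except with probability $e^{-4\ell}$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 1 and fix any count vector. Write
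$$\gamma_i=\sqrt{\log(eq/i)},\qquad \Gamma=\sum_{i\le q}\gamma_i\tau_{J_{(i)}},\qquad \Sigma^2=\sum_i\tau_{J_i}^2 .$$
The definitions give $\tau_{J_i}\le2w_i+2T^{-2}$. Let $e_1$ be the first coordinate vector. Then $W_\ell(\mathbf 1)\le KW_\ell(e_1)$ and $W_\ell(w)\ge T^{-1/2}W_\ell(e_1)$. Since $K\le T$,
$$\Gamma+\sqrt\ell\,\Sigma=W_\ell\big((\tau_{J_i})_i\big)\le4W_\ell(w).\tag{1}$$

Let $A=\{i:J_i<a\}$, so $|A|<k$. Abbreviate $\tilde\Delta_{ij}=\operatorname{soft}(\Delta_{ij};2\sqrt{g_j}\tau_j)$. Telescoping from level $J_i$ to level $b$ for each arm with $J_i<b$ gives
$$\hat\psi-\psi=\underbrace{\sum_iE_{ib}}_{(\mathrm i)}+\underbrace{\sum_{j=a}^{b-1}\Big[\sum_i\tilde\Delta_{ij}+\sum_{i:J_i\le j}(\Delta_{ij}-\tilde\Delta_{ij})\Big]}_{(\mathrm{ii})}+\underbrace{\sum_{i\in A}(E_{iJ_i}-E_{ia})}_{(\mathrm{iii})}.$$

**Term (i).** Lemma 1(a) bounds its absolute value by $3\tau_b\sqrt{K\ell}$. If $\ell\le K$, this is at most $3q\tau_b\le3\Gamma$. If $\ell>K$, then $b=J_{(K)}$, and it is at most $3\sqrt\ell\,\Sigma$.

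**Term (ii).** This term is present only when $k=\ell<K$. For $a\le j<b$ we have $\ell\le s_j<q$ and $e^{-g_j}\sqrt{K\ell}\le s_j$. By Lemma 1(b), the first inner sum is at most $16\tau_js_j$ in absolute value. The second is at most $2\sqrt{g_j}\tau_js_j\le2\gamma_{s_j}\tau_js_j$. Level $j$ thus contributes at most $18\tau_j\sum_{i\le s_j}\gamma_i$. Since $i\le s_j$ exactly when $J_{(i)}\le j$,
$$|(\mathrm{ii})|\le18\sum_{i\le q}\gamma_i\sum_{j\ge J_{(i)}}\tau_j\le62\,\Gamma .$$

**Term (iii).** Choose the integer $h$ with $\Sigma^2/(2k)<\tau_h^2\le\Sigma^2/k$. Because $1/T\le\Sigma^2\le K$, we have $|h|\le\bar J$. The inequality $2m\le2^m$ for integers $m\ge0$ implies
$$\tau_j\sqrt{2|j-h|}\le\tau_h+\tau_j^2/\tau_h .$$
Also $z\le2\gamma_k$, because $K/k\le(q/k)^2$. For any levels $l_i$ with $J_i\le l_i\le\bar J$, Cauchy–Schwarz and Lemma 1(c) give
$$\sum_{i\in A}|E_{il_i}|\le\sum_{i\in A}\tau_{l_i}\big(z+U_{ih}+\sqrt{2|l_i-h|}\big)\le2\Gamma+6\sqrt\ell\,\Sigma+k\tau_h+\frac{\Sigma^2}{\tau_h}\le2\Gamma+9\sqrt\ell\,\Sigma .$$
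Applying this with $l_i=J_i$ and with $l_i=a$ gives $|(\mathrm{iii})|\le4\Gamma+18\sqrt\ell\,\Sigma$.

The three terms total at most $69(\Gamma+\sqrt\ell\,\Sigma)$, so (1) gives the first inequality of the theorem. For the second, $q!\ge(q/e)^q$ implies $\sum_{i\le q}\gamma_i^2\le2q\le4\sqrt{K\ell}$, and we apply Cauchy–Schwarz. ∎

## Appendix B. Supporting proofs for the lower bounds (Section 5)

### B.1. Proof of Theorem 2

We use the following observation twice. Let $\mathbf P_0$ and $\mathbf P_1$ be mixtures of admissible policy–instance pairs, with targets $0$ and $D$ respectively. If $\mathbf E_0(d\mathbf P_1/d\mathbf P_0)^2\le\delta^{-1/2}$, then $\rho\ge D/2$. Otherwise the event $\{\hat\psi>D/2\}$ has probability at most $\delta$ under $\mathbf P_0$ and at least $1-\delta$ under $\mathbf P_1$. Cauchy–Schwarz then gives $(1-\delta)^2\le\delta^{1/2}$, which is false for $\delta\le1/20$.

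**First term of $W_L$.** Use the fixed design $N_i=n_i$. Compare $\theta=0$ with $\theta_i=tw_i^2/\sigma$, where $t^2=\frac12\log(1/\delta)$. The second moment of the likelihood ratio is $e^{t^2}$, and the targets differ by $t\sigma$. Hence $\rho\ge c\sqrt L\,\sigma$.

**Second term of $W_L$.** Let $q=q_L$. If $q<11$, this term is at most $C\sigma$ and we are done. Otherwise set
$$s=\lfloor q/11\rfloor,\qquad m=\lfloor K/s\rfloor,\qquad z_i=\sqrt{\tfrac12\log(es/i)} .$$
Take disjoint groups $G_1,\dots,G_s$ of $m$ arms each.

Both experiments first pull every arm of $G_i$ exactly $n_i$ times. One arm $\alpha_i\in G_i$ then receives no further pulls. The remaining $K-s$ arms are brought, in index order, to the counts $n_{s+1},\dots,n_K$. For $\alpha\in G_i$, let $\bar Y_\alpha$ be the mean of its first $n_i$ rewards, and put $H_\alpha=\exp(z_i\sqrt{n_i}\,\bar Y_\alpha-z_i^2/2)$.

- Under $\mathbf P_0$, all means are zero. The policy selects $\alpha_i$ from $G_i$ with probabilities proportional to $H_\alpha$, independently across groups.
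- Under $\mathbf P_1$, the $\alpha_i$ are drawn uniformly and independently in advance. Arm $\alpha_i$ has mean $z_iw_i$, and all other means are zero.

The likelihood ratio of the transcript together with $(\alpha_i)$ is
$$\prod_{i\le s}\frac{H_{\alpha_i}/m}{H_{\alpha_i}/\sum_{\alpha\in G_i}H_\alpha}=\prod_{i\le s}\frac1m\sum_{\alpha\in G_i}H_\alpha .$$
Using $m\ge K/(2s)$ and $q^2\le8K\log(1/\delta)$, its second moment is
$$\prod_{i\le s}\Big(1+\frac{e^{z_i^2}-1}{m}\Big)\le\exp\Big(\frac1m\sum_{i\le s}\sqrt{es/i}\Big)\le e^{7s^2/K}\le\delta^{-1/2}.$$
Thus $2\rho\ge\sum_{i\le s}z_iw_i$. The terms $\sqrt{\log(eq/i)}\,w_i$ decrease in $i$, and $q\le22s$. Moreover $\log(eq/i)\le10z_i^2$ for $i\le s$. The second term of $W_L(w)$ is therefore at most $22\sqrt{10}\sum_{i\le s}z_iw_i$. ∎

### B.2. Proof of Theorem 3

**Parameters.** Set
$$P=\lfloor\tfrac18\log_2T\rfloor,\qquad \ell'=\log(P/\delta),\qquad s=\lfloor\sqrt{K\ell'}/180\rfloor,\qquad M=\lceil6e^{s-\ell'}\rceil .$$
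For $C_0$ large enough we have $K\ge16$, $\ell/3\le\ell'\le\ell$, $\ell'\le s<K$, and
$$2e^{-s/8}+4K^2e^{-K/8}\le0.05,\qquad 6e^{-\ell'}\le Me^{-s}\le7e^{-\ell'}.\tag{2}$$
For $1\le p\le P$, let $R_p=4^{p-1}K$ and $\mu_p=R_p^{-1/2}$. Note that $K^2R_P\le K^3T^{1/4}\le T$.

**The list of alternatives.** Fix $s$ disjoint groups of $m=\lfloor K/s\rfloor$ arms. For each $p\le P$ and $j\le M$, independently form a set $S_{pj}$ by drawing one uniform arm from each group. Define
$$F_{pj}=\sum_{(p',j')\ne(p,j),\ p'\le p}\exp\big(-s+4\cdot2^{p'-p}\,|S_{pj}\cap S_{p'j'}|\big).$$
Each intersection size $I$ is $\mathrm{Bin}(s,1/m)$. For $x\in[0,1]$ we have $e^{4x}-1\le54x$, so
$$\mathbf Ee^{4xI}\le e^{108xs^2/K}\le e^{x\ell'/300}\le1+\frac{x}{300}e^{\ell'},$$
where the last step is convexity. Summing and using (2) gives $\mathbf EF_{pj}\le7\delta+14/300\le0.4$. Fix sets for which the average of $F_{pj}$ over $(p,j)$ is at most $0.4$.

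Let $\mathbf P_{pj}$ be the Gaussian instance with mean $\mu_p$ on $S_{pj}$ and zero elsewhere. Let $\mathbf P_0$ be the zero instance. Write $A_t$ and $y_t$ for the arm and the reward at time $t$. The log-likelihood ratio of $\mathbf P_{pj}$ to $\mathbf P_0$ after $t$ pulls is
$$\Lambda_{pj}(t)=\sum_{t'\le t}\mathbf 1\{A_{t'}\in S_{pj}\}\,(\mu_py_{t'}-\mu_p^2/2).$$

**The policy.** Pull the arms in cyclic order. Phase $p$ consists of the times $KR_p<t\le4KR_p$. At the first time in any phase $p$ at which some $\Lambda_{pj}(t)\ge s$, raise *alarm* $(p,j)$, taking the smallest such $j$. From then until time $T$, continue cycling but skip the arms of $S_{pj}$. At most one alarm is raised.

After alarm $(p,j)$, each arm of $S_{pj}$ has at least $R_p$ pulls. Every other arm ends with at least $\lfloor T/K\rfloor\ge KR_p$ pulls. Hence
$$\sigma^2\le(s+1)/R_p\le2s\mu_p^2.\tag{3}$$

**The alarm is usually correct.** Under $\mathbf P_{pj}$, consider uninterrupted cyclic sampling, which agrees with the policy until the alarm. We require three events.

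1. $\Lambda_{pj}(KR_p)<s\le\Lambda_{pj}(4KR_p)$. These variables have laws $N(s/2,s)$ and $N(2s,4s)$, so the event fails with probability at most $2e^{-s/8}$.
2. No increment of $\Lambda_{pj}$ up to time $4KR_p$ exceeds $1$. There are $4sR_p\le4R_p^2$ nonzero increments, each with law $N(\mu_p^2/2,\mu_p^2)$. The failure probability is at most $4R_p^2e^{-R_p/8}\le4K^2e^{-K/8}$.
3. For every $(p',j')\ne(p,j)$ with $p'\le p$, the process $\Lambda_{p'j'}$ stays below $s$ up to time $4KR_{p'}$.

To bound the failure probability of the third event, replace each reward in $\Lambda_{p'j'}$ by its noise. The exponential of the resulting process is a nonnegative martingale with mean one. Up to time $4KR_{p'}$, the replacement lowers $\Lambda_{p'j'}$ by at most
$$4R_{p'}\mu_{p'}\mu_p\,|S_{pj}\cap S_{p'j'}|=4\cdot2^{p'-p}\,|S_{pj}\cap S_{p'j'}| .$$
Ville's maximal inequality and a union bound show that the third event fails with probability at most $F_{pj}$.

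On these three events, the policy raises alarm $(p,j)$ with $\Lambda_{pj}\le s+1$. The value of $\Lambda_{pj}$ does not change afterward.

**Change of measure.** Let $\mathcal B_{pj}$ be the event that alarm $(p,j)$ is raised, $\Lambda_{pj}(T)\le s+1$, and $|\hat\psi-s\mu_p|\le\kappa\sigma$. By the estimator's guarantee and (2), the average of $\mathbf P_{pj}(\mathcal B_{pj})$ is at least $1-0.05-0.4-\delta\ge1/2$. The events $\mathcal B_{pj}$ are disjoint, so
$$\mathbf P_0\Big(\bigcup_{p,j}\mathcal B_{pj}\Big)\ge e^{-s-1}\sum_{p,j}\mathbf P_{pj}(\mathcal B_{pj})\ge\frac{PMe^{-s}}{2e}\ge\frac{3\delta}{e}>\delta .$$
Suppose that $\kappa<\sqrt{s/8}$. On $\mathcal B_{pj}$, (3) gives $2\kappa\sigma<s\mu_p$, and hence $|\hat\psi|>\kappa\sigma$. This contradicts the guarantee at $\theta=0$. Therefore $\kappa\ge\sqrt{s/8}\ge c(K\ell)^{1/4}$. ∎

## Appendix C. Supporting proofs for finite covariate sets (Section 6)

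*Proof of Theorem 4(a).* The vectors $v$ with $\sum_iv_ix_i=u$ form an affine space of dimension $r$, and each satisfies $v^\top\theta=\psi$. Consider the nonempty affine subspaces obtained by setting some coordinates to zero. Each is determined by at most $r$ of those equations, so there are at most $(K+1)^r$ of them.

In each subspace, let $\mu>0$ be the smallest Euclidean norm. Take a $(\mu/\sqrt T)$-net of the points of that subspace with norm at most $\sqrt T\mu$. Such a net needs at most $(3T)^r$ points. Let $\mathcal V$ be the union of these nets. Apply Theorem 1 to each $v\in\mathcal V$, restricted to its support, with failure probability $\delta/|\mathcal V|$.

Now fix counts with $\sigma<\infty$, and consider the subspace of representations supported on $\{i:N_i>0\}$. On vectors with this support, the norm $\sigma(v)=(\sum_iv_i^2/N_i)^{1/2}$ satisfies
$$\|v\|_2/\sqrt T\le\sigma(v)\le\|v\|_2 .$$
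It follows that $\mu/\sqrt T\le\sigma\le\mu$, and that the minimizer of $\sigma(v)$ over the subspace has Euclidean norm at most $\sqrt T\mu$. Its nearest net point $v'$ has $\sigma(v')\le\sigma+\mu/\sqrt T\le2\sigma$. Run Algorithm 1 for $v'$. ∎

*Proof of Theorem 4(b).* **The network.** Take junction nodes $p_0,\dots,p_B$, with $\beta_{p_0}=0$ and $\psi=\beta_{p_B}$. Block $g$ contains an oriented path of $n$ edges on new nodes. Four links join both ends of this path to both $p_{g-1}$ and $p_g$. This gives $d=B(n+2)$ and $K=B(n+4)$.

**The policies.** For a reference vector $\beta$ and a sign $\omega$, define a policy $\pi_{\beta,\omega}$ as follows. It pulls each path edge $e$ once and computes the residual $\xi_e$ relative to $\beta$. In block $g$, let $G_g=\sum_e\operatorname{sign}(\xi_e)$, which is odd, and let $\epsilon_g=\operatorname{sign}(G_g)$. The policy draws a uniform set $S_g$ of $|G_g|$ edges among those whose residuals have sign $\epsilon_g$.

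It then selects the two links that lead from $p_{g-1}$ to $p_g$ through the path, forward if $\omega\epsilon_g=1$ and backward otherwise. These links and the path edges outside $S_g$ are brought to $n+2$ pulls each. At most $d^2$ pulls are used.

The sampled edges form a single path from $p_0$ to $p_B$ through all nodes. With $S=\bigcup_gS_g$ and $Z=|S|\ge B$, we have $\sigma^2\le Z+B\le2Z$.

**A coupling.** Draw the true $\beta$ uniformly from $[-R,R]^d$ and run $\pi_{\beta,+1}$. The residuals are the true noises, so $(\xi,S)$ is independent of $\beta$. Obtain $\xi'$ by negating the noises on $S$ and leaving all other noises unchanged. This negates every $G_g$, and $S_g$ remains a valid choice. The number of valid choices depends only on $|G_g|$, so $(\xi',S)$ has the same law as $(\xi,S)$.

Define $\beta'$ by adding $2\xi_e$ to the difference across each $e\in S$ and preserving the differences across all other sampled edges. The instance $\beta'$, with noise $\xi'$, sets $S_g$, and policy $\pi_{\beta',-1}$, produces exactly the same transcript. Its target exceeds that of $\beta$ by $2X$, where $X=\sum_{e\in S}|\xi_e|$.

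The shift $\beta'-\beta$ depends only on $(\xi,S)$. Hence the total variation distance between the laws of $(\beta',\xi',S)$ and $(\beta,\xi,S)$ tends to zero as $R\to\infty$. Applying the estimator's guarantee to both experiments and taking this limit gives
$$\mathbf P(X\le\kappa\sigma)\ge1-2\delta\ge0.9 .$$

**Size of the gap.** We have $\mathbf EG_g^2=n$ and $\mathbf EG_g^4\le3n^2$, so Hölder's inequality gives $\mathbf E|G_g|\ge\sqrt{n/3}$. Also $\mathbf EZ^2\le B^2n$. By the Paley–Zygmund inequality, $Z\ge B\sqrt{n/3}/10$ with probability at least $0.27$.

The magnitudes $|\xi_e|$ are independent of $S$. Given $S$, the variable $X$ has mean $Z\sqrt{2/\pi}$ and second moment at most $Z^2$. The same inequality gives $X\ge Z\sqrt{2/\pi}/10$ with conditional probability at least $1/2$.

Both bounds hold with probability greater than $0.1$, so with positive probability they hold together with $X\le\kappa\sigma$. Therefore
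$$\kappa\ge\frac{X}{\sqrt{2Z}}\ge c\,(B^2n)^{1/4}.$$
Since $dr\le6B^2n$, the claim follows. ∎
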